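\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Attainable Variance Reductions and Admissible Rerandomization for Nonlinear Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which variance reductions rerandomization can deliver at a given acceptance probability $p$, and which balance criteria cannot be improved. We consider unadjusted estimators with $n$ independently sampled units and any fixed number of arms in fixed proportions. The covariate distribution, the balance criterion and the form of the outcome regression are unrestricted. When $1\ll\log(1/p)\ll n$, proportional reductions $\rho_1,\rho_2,\ldots$ along orthogonal functions of the covariates are attainable if $\frac12\sum_j\{-\log(1-\rho_j)-\rho_j\}\le\log(1/p)$, and every design is matched by a reduction of this kind. Both statements hold up to errors that vanish uniformly over covariate distributions of any dimension and over outcomes with bounded fourth moments. Attainability fails at both ends of this range of $p$. When $p$ and the covariate distribution are fixed, a criterion is asymptotically admissible for square-integrable outcomes if and only if it is equivalent to thresholding a U-statistic with a nonzero positive semidefinite square-integrable kernel. Every square-summable pattern of reductions is achieved, up to scale, by exactly one admissible criterion.
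\end{abstract}

\noindent{\it Keywords: Randomized experiments; complete class; kernel discrepancy; relative entropy}

\section{Introduction}
\label{sec:intro}

An experimenter who rerandomizes draws treatment assignments until one passes a pre-specified balance criterion (Morgan and Rubin, 2012). A smaller acceptance probability permits better balance, but leaves less randomness for inference. The experimenter must therefore decide how to spend a limited acceptance probability before knowing which functions of the covariates predict the outcome.

Zhong and Rubin (ZR, 2024) pose this choice as a statistical decision problem. Given finitely many imbalance measures and a lower bound on the acceptance probability, they show that thresholds on weighted sums of the measures form a complete class. They deduce that the balance table check studied by Zhao and Ding (2024) is inadmissible. Lu et al.\ (2023), Liu et al.\ (2023), Schindl and Branson (2024) and Han and Deng (2026) find optimal quadratic forms for particular priors or loss functions. The efficiency results in these papers concern a fixed list of covariate means. They do not say what is attainable or admissible when the outcome is an unknown function of many covariates.

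Other work allows nonlinear outcomes or stronger balance. Kallus (2018) and Li and Kang (2019) balance covariates through kernels. Wang and Li (2022) let the acceptance probability of Mahalanobis rerandomization vanish, provided it dominates the error of a normal approximation. Cytrynbaum (2026) obtains minimax rates over smoothness classes when the amount of randomization is unconstrained. Harshaw et al.\ (2024) and Ercan (2026) construct designs with ridge-type variance bounds, accompanied in the latter paper by entropy bounds. To our knowledge, none of this work determines the set of risk functions available at a given acceptance probability.

We determine this set for independently sampled units. Theorem \ref{thm:frontier} covers acceptance probabilities $p$ with $1\ll\log(1/p)\ll n$. Up to a vanishing error, the best attainable reductions are the operators satisfying one log-determinant inequality. The result holds in finite samples, for all outcomes with bounded fourth moments at once, and makes no assumption on the covariate distribution. Theorem \ref{thm:class} covers fixed $p$. It identifies all asymptotically admissible criteria among arbitrary functions of the covariates and the assignment.

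The main difficulty in Theorem \ref{thm:frontier} is that the acceptance event may be far too rare, and the dimension far too large, for a central limit theorem. We instead bound a Laplace transform from both sides. One bound uses Lindeberg's replacement method (see Chatterjee, 2006). The other analyzes a sequential biased-coin design, following the control approach to large deviations (Dupuis and Ellis, 1997). In Theorem \ref{thm:class}, the difficulty is that the separating hyperplane used by ZR need not exist in infinite dimensions. We recover it by showing that the risk set has an interior point.

Section \ref{sec:review} sets up the problem. Section \ref{sec:frontier} describes the attainable reductions, and Section \ref{sec:class} the admissible criteria. Section \ref{sec:kernel} classifies some familiar balance statistics. Section \ref{sec:example} works out an example, and Section \ref{sec:discussion} concludes. Proofs are in the Supplementary Material.

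\section{A Review of Rerandomization and its Risk}
\label{sec:review}

Consider $Q\ge2$ arms with proportions $r_q=b_q/B$, where $b_0,\ldots,b_{Q-1}$ are positive integers with sum $B$. Let $n$ be a multiple of $B$. Throughout, $C$ denotes a constant depending only on $B$, whose value may change from line to line. The covariates $\bx=(x_1,\ldots,x_n)$ are independent draws from a distribution $P$ on a standard Borel space. Under complete randomization, $\bW=(W_1,\ldots,W_n)$ is independent of $\bx$ and uniform over the assignments with $nr_q$ units in arm $q$. The symbols $\E$ and $\Pr$ refer to this joint distribution.

A \emph{design} is a density $g(\bx,\bW)\ge0$ with $\E[g\mid\bx]=1$. A \emph{balance criterion} is a function $\varphi(\bx,\bW)\in[0,1]$ giving the probability of accepting $\bW$. For $0<p<1$, let
\[
\cC_p=\{\varphi:\ \E[\varphi\mid\bx]=p\}.
\]
Rerandomization with $\varphi\in\cC_p$ is the design $g=\varphi/p$, whose relative entropy $\E[g\log g]$ is at most $\log(1/p)$. A criterion with acceptance probability at least $p$ can be multiplied by $p/\E[\varphi\mid\bx]$ without changing its design, so $\cC_p$ represents all such criteria.

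Let $\cH$ be the subspace of $L^2(P\times r)$ consisting of the functions $f(x,q)$ with $\sum_qr_qf(x,q)=0$ for almost every $x$ and $\int f(x,q)\,dP(x)=0$ for every $q$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its inner product and norm, and $\|\cdot\|_4$ for the norm of $L^4(P\times r)$. The imbalance in $f\in\cH$ and the \emph{risk} of a design are
\[
G_n(f)=\frac1{\sqrt n}\sum_{i=1}^nf(x_i,W_i),\qquad V_g(f)=\E[g\,G_n(f)^2].
\]
We write $V_\varphi$ when $g=\varphi/p$. Complete randomization has risk $\|f\|^2$.

\begin{example}[Contrasts of arm means]
\label{ex:contrast}
Suppose that units are sampled independently with potential outcomes $Y_i(q)=\alpha_q+\mu_q(x_i)+u_i(q)$, where $\E\mu_q(x_i)=0$ and $\E[u_i(q)\mid x_i]=0$. Estimate $\tau=n^{-1}\sum_i\sum_q\lambda_qY_i(q)$ by the contrast of observed arm means $\widehat\tau=\sum_q\lambda_q\overline y_q$. This covers average treatment effects and factorial effects. Put $c_q(w)=\lambda_q\{I(w=q)/r_q-1\}$. Under any design,
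\begin{equation}
\label{eq:mse}
n\,\E[g(\widehat\tau-\tau)^2]=V_g(f)+\E\Big[g\,\frac1n\sum_{i}\sigma^2(x_i,W_i)\Big],
\end{equation}
where $f(x,w)=\sum_qc_q(w)\mu_q(x)$ and $\sigma^2(x,w)=\operatorname{var}\{\sum_qc_q(w)u_i(q)\mid x_i=x\}$. If no $\lambda_q$ is zero, every $f\in\cH$ arises, by taking $\mu_q=r_qf(\cdot,q)/\lambda_q$.

With two equal arms, the last term in \eqref{eq:mse} is the same for all designs. In general, under finite fourth moments, it varies by $O(\sqrt{h/n})$ among designs of relative entropy at most $h$ (Section \ref{sec:detail}). We therefore compare designs through $V_g$.
\end{example}

A \emph{prior} $\pi$ places probabilities $\pi_1,\ldots,\pi_k$ on finitely many functions $f_1,\ldots,f_k\in\cH$ with $\|f_j\|_4\le1$. It defines an imbalance score and an operator on $\cH$:
\[
D_\pi=\sum_j\pi_jG_n(f_j)^2,\qquad K_\pi=\sum_j\pi_j\,f_j\otimes f_j,\qquad \tr K_\pi\le1.
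\]

\begin{example}[Unified criteria]
ZR call a threshold on a weighted sum of imbalance measures a unified criterion. To dispose of ties, we randomize within a band of width $\eta>0$:
\begin{equation}
\label{eq:unified}
\varphi_{\pi,\eta}=\min\big[1,\ \max\{0,\ (a(\bx)-D_\pi)/\eta\}\big],
\end{equation}
where $a(\bx)$ is chosen so that $\varphi_{\pi,\eta}\in\cC_p$. An assignment is accepted if $D_\pi\le a(\bx)-\eta$ and rejected if $D_\pi\ge a(\bx)$.
\end{example}

All operators below are self-adjoint, and $A\succeq0$ means that $A$ is positive semidefinite. For operators, $\langle A,A'\rangle=\tr(AA')$, and $\|A\|$ is the Hilbert--Schmidt norm.

\section{The Attainable Variance Reductions}
\label{sec:frontier}

\subsection{Motivation}

A risk function $\langle f,(I-R)f\rangle$ reduces the variance along the $j$-th eigenfunction of $R$ by the proportion $\rho_j$, the corresponding eigenvalue. For Hilbert--Schmidt $R$ with $0\preceq R\preceq I$, define
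\[
J(R)=\frac12\sum_j\{-\log(1-\rho_j)-\rho_j\},\qquad \cR_h=\{R:\ J(R)\le h\}.
\]
This is the classical relative entropy of $N(0,I-R)$ from $N(0,I)$. If imbalances were exactly Gaussian, the reduction $R$ would therefore require $J(R)\le\log(1/p)$. In an actual experiment, $G_n$ is driven by finitely many discrete assignments, and the covariates may be clustered or far more numerous than the units. We show that the Gaussian condition remains approximately necessary and is also approximately sufficient.

\subsection{A Distribution-Free Characterization}

For $h\ge1$, put
\[
\eps=(h/n)^{1/9}+h^{-1/3}.
\]

\begin{theorem}
\label{thm:frontier}
Let $P$ be any covariate distribution, let $h\ge1$, and let $p=e^{-h}$.

\noindent(i) Let $g$ be any design with $\E[g\log g]\le h$, for instance rerandomization with any $\varphi\in\cC_p$. There is an $R\in\cR_h$ such that
\[
V_g(f)\ \ge\ \langle f,(I-R)f\rangle-C\sqrt{h/n}\,\|f\|_4^2\qquad\text{for all }f\in\cH.
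\]

\noindent(ii) For every $R\in\cR_h$ and every $\eta\in(0,\eps]$, there is a unified criterion $\varphi=\varphi_{\pi,\eta}\in\cC_p$ such that
\[
V_\varphi(f)\ \le\ \langle f,(I-R)f\rangle+C\eps\,\|f\|_4^2\qquad\text{for all }f\in\cH.
\]
\end{theorem}

The errors vanish when $h\to\infty$ and $h/n\to0$, however $P$ and $R$ vary with $n$. In each part, a single operator or criterion serves all outcomes. Combining the two parts gives a comparison with designs that are not based on rerandomization.

\begin{corollary}
\label{cor:match}
Let $1\le h\le n$. For every design $g$ with $\E[g\log g]\le h$, some unified criterion $\varphi$ with acceptance probability $e^{-h}$ satisfies
\[
V_\varphi(f)\le\min\{V_g(f),\|f\|^2\}+C\eps\|f\|_4^2\qquad\text{for all }f\in\cH.
\]
\end{corollary}

Thus, in this range, no biased coin, partial matching or search algorithm is asymptotically more precise than rerandomization at the same entropy bound. Nor is anything gained for some outcomes by inflating the variance of others.

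Theorem \ref{thm:frontier} follows by minimax duality from a formula for the Bayes risk. Let $\kappa_j$ be the eigenvalues of $K_\pi\neq0$, and let $R_t=tK_\pi(I+tK_\pi)^{-1}$. Then
\begin{equation}
\label{eq:beta}
\beta_\pi(h):=\min_{R\in\cR_h}\tr\{K_\pi(I-R)\}=\sum_j\frac{\kappa_j}{1+t\kappa_j},\qquad\text{where } J(R_t)=h.
\end{equation}

\begin{proposition}
\label{prop:bayes}
Let $\pi$ be any prior, $h\ge1$ and $p=e^{-h}$.

\noindent(i) Every design with $\E[g\log g]\le h$ has $\E[gD_\pi]\ge\beta_\pi(h)-C\sqrt{h/n}$.

\noindent(ii) The criterion $\varphi\in\cC_p$ that accepts the fraction $p$ of assignments with the smallest $D_\pi$ has $\E[\varphi D_\pi]/p\le\beta_\pi(h)+C\eps$.
\end{proposition}

\subsection{The Range of Acceptance Probabilities}

Both $h\to\infty$ and $h/n\to0$ are needed in Theorem \ref{thm:frontier}(ii), even if arbitrary criteria are allowed.

\begin{proposition}
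\label{prop:range}
Take two equal arms and $P$ uniform on $[0,1]$.

\noindent(i) Let $h=cn$ with $0<c\le1$. There is an $R\in\cR_h$ such that every design has $V_g(f)\ge\langle f,(I-R)f\rangle+3c/8$ for some $f\in\cH$ with $|f|\le2$.

\noindent(ii) Let $h=\log(1/p)$ be fixed. There are $R\in\cR_h$ and a bounded $f\in\cH$ such that $\liminf_nV_{\varphi_n}(f)>\langle f,(I-R)f\rangle$ for every sequence $\varphi_n\in\cC_p$.
\end{proposition}

\section{The Admissible Complete Class at a Fixed Acceptance Probability}
\label{sec:class}

We now fix $p\in(0,1)$ and a distribution $P$ that is not a point mass. A sequence of criteria $\varphi_n\in\cC_p$ has asymptotic risk $\limsup_nV_{\varphi_n}(f)$. It is \emph{dominated} by another such sequence if the latter has no larger asymptotic risk for every $f\in\cH$, and smaller asymptotic risk for some $f$. A sequence that is not dominated is \emph{admissible}. Two sequences are \emph{equivalent} if $\E|\varphi_n-\varphi_n'|\to0$. We impose no symmetry, continuity or invariance on the criteria.

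Identify a Hilbert--Schmidt operator $K$ on $\cH$ with its square-integrable kernel, and let
\[
U_n(K)=\frac1n\sum_{i\ne j}K\big((x_i,W_i),(x_j,W_j)\big).
\]
For $K\succeq0$ with $K\ne0$, the \emph{kernel criterion} $\varphi_n^K\in\cC_p$ accepts the fraction $p$ of assignments with the smallest $U_n(K)$, breaking ties at random. Write $K=\sum_j\kappa_j\,e_j\otimes e_j$ in an orthonormal basis of $\cH$. For independent standard normal $Z_j$, let $T_K=\sum_j\kappa_j(Z_j^2-1)$, and let $a_K$ be its $p$-quantile. Define
\begin{equation}
\label{eq:RK}
R_K=\sum_j\big(1-\E[Z_j^2\mid T_K\le a_K]\big)\,e_j\otimes e_j.
\end{equation}

\begin{theorem}
\label{thm:class}
Fix $P$ and $p$ as above.

\noindent(i) The risk of a kernel criterion converges to $\langle f,(I-R_K)f\rangle$ for every $f\in\cH$. The operator $R_K$ is positive semidefinite and has the same null space as $K$.

\noindent(ii) A sequence of criteria is admissible if and only if it is equivalent to a kernel criterion. Every other sequence is dominated by a kernel criterion.

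\noindent(iii) Let $A\succeq0$ be a nonzero Hilbert--Schmidt operator. There is exactly one $c>0$ for which some admissible sequence has asymptotic risk $\langle f,(I-cA)f\rangle$, and this sequence is unique up to equivalence.

\noindent(iv) If $\cH$ is infinite-dimensional, some admissible sequences are not equivalent to any kernel criterion with $\tr K<\infty$.
\end{theorem}

Parts (i) and (ii) show that an admissible criterion never increases the asymptotic risk over complete randomization. Part (iii) extends the equal percent variance reducing property of Morgan and Rubin (2012): the experimenter may prescribe any square-summable ratios among the percent reductions, and admissibility then determines the criterion. Part (iv) has no finite-dimensional counterpart. A Bayesian whose prior on $f$ has a finite second moment obtains a kernel of finite trace, so these Bayes criteria are not a complete class.

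\section{Rerandomization Based on Familiar Statistics}
\label{sec:kernel}

Let $\Pi_1,\ldots,\Pi_M$ project onto mutually orthogonal finite-dimensional subspaces of $\cH$, representing tiers of covariates and effects. Let $D_l$ be the sum of $G_n(e)^2$ over an orthonormal basis of tier $l$. Up to $o_p(1)$, this is the squared Mahalanobis distance of that tier. The weighted Mahalanobis criterion (ReWM) of ZR thresholds $\sum_l\pi_lD_l$, with nonnegative weights that are not all zero.

Next, let $k\in L^2(P\times P)$ be a positive semidefinite kernel on the covariates, not of the form $s(x)+s(x')$. Consider
\begin{equation}
\label{eq:mmd}
\frac1n\sum_{i\ne j}k(x_i,x_j)\left\{\frac{I(W_i=W_j)}{r_{W_i}}-1\right\},
\end{equation}
which can be computed without knowing $P$. With the diagonal terms included, it is a weighted sum of squared maximum mean discrepancies (Gretton et al., 2012), as used by Li and Kang (2019).

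\begin{corollary}
\label{cor:examples}
Fix $P$ and $p$, and threshold each statistic so that the criterion lies in $\cC_p$.

\noindent(i) ReWM is admissible among all criteria. Its weights can be chosen to give any prescribed nonnegative ratios among the percent reductions of the tiers.

\noindent(ii) The criterion based on \eqref{eq:mmd} is admissible. The diagonal terms may be included if $\E|k(x_1,x_1)|<\infty$.

\noindent(iii) With two equal arms and one continuous covariate, the Kolmogorov--Smirnov criterion is inadmissible.
\end{corollary}

Part (ii) includes singular kernels, such as $|x-x'|^{-s}$ with $0<s<d/2$ for a bounded density on $\mathbb{R}^d$.

\section{A Worked Example}
\label{sec:example}

Let $e_1,\ldots,e_k\in\cH$ be orthonormal with $\|e_j\|_4\le M$, and let $1\le h\le n$. The $e_j$ could be standardized covariates or the basis functions of an additive model. Apply Proposition \ref{prop:bayes} to the uniform prior on the functions $e_j/M$. The smallest value of $k^{-1}\sum_jV_\varphi(e_j)$ over $\cC_p$ is within $CM^2\eps$ of the number $\nu\in(0,1)$ solving
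\[
\frac k2(\nu-1-\log\nu)=\log(1/p).
\]
There is no restriction on $k$. By this equation, average reductions of $50$, $90$ and $99$ percent correspond to $\log(1/p)$ of about $0.097k$, $0.70k$ and $1.81k$.

Theorem \ref{thm:frontier} also measures the waste in a balance table check. Take two equal arms and $k$ independent covariates with finite variances, and reject an assignment if any covariate is significant at the $5$ percent level. As $n\to\infty$, the check accepts with probability $p_0=0.95^k\approx e^{-0.0513k}$. Its limiting reduction is $R=\rho\Pi$, where $\Pi$ projects onto linear functions of the covariates and $\rho=1-\E[Z_1^2\mid|Z_1|\le1.96]\approx0.241$. However, $J(R)\approx0.0174k$. When $k\to\infty$ and $k/n\to0$, the same reduction is therefore available, up to a vanishing error, at an acceptance probability of about $p_0^{0.34}$.

\section{Discussion and Conclusions}
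\label{sec:discussion}

Our risk averages over independently sampled covariates, whereas ZR condition on a finite population. We treat squared error for unadjusted estimators, and measure acceptance probability relative to complete randomization without stratification. The functions defining the criterion in Theorem \ref{thm:frontier}(ii) come from a nearly least favorable prior. They depend on $P$, $R$, $n$, $p$ and $\eta$, and we give no closed form for them. The criteria in Proposition \ref{prop:bayes} and Corollary \ref{cor:examples} are explicit. We have not optimized the error $\eps$, and we do not describe the attainable risks when $\log(1/p)$ is of order $n$, as it is for matched pairs.

Within these limits, the two theorems answer the decision problem of ZR for nonlinear outcomes. At a fixed acceptance probability, the admissible criteria are exactly the kernel criteria. When $1\ll\log(1/p)\ll n$, the best attainable reductions are described by the single inequality $J(R)\le\log(1/p)$, whatever the covariate distribution.

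\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Chatterjee, S. (2006), `A generalization of the Lindeberg principle', \emph{Ann.\ Probab.} 34, 2061--2076.
\item Chow, C. K. (1961), `On the characterization of threshold functions', \emph{Proc.\ Symp.\ Switching Circuit Theory and Logical Design}, 34--38.
\item Cytrynbaum, M. (2026), `The limits of experimental design: covariate balance beyond low dimension', arXiv:2608.18057.
\item Dupuis, P. and Ellis, R. S. (1997), \emph{A Weak Convergence Approach to the Theory of Large Deviations}, Wiley.
\item Ercan, E. (2026), `Vector balancing in convex order', arXiv:2609.38228.
\item Fan, K. (1953), `Minimax theorems', \emph{Proc.\ Natl.\ Acad.\ Sci.} 39, 42--47.
\item Gretton, A., Borgwardt, K. M., Rasch, M. J., Sch\"olkopf, B. and Smola, A. (2012), `A kernel two-sample test', \emph{J.\ Mach.\ Learn.\ Res.} 13, 723--773.
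\item Han, T. and Deng, K. (2026), `Data-adaptive rerandomization for $2^K$ factorial designs', arXiv:2609.02078.
\item Harshaw, C., S\"avje, F., Spielman, D. A. and Zhang, P. (2024), `Balancing covariates in randomized experiments with the Gram--Schmidt walk design', \emph{J.\ Amer.\ Statist.\ Assoc.} 119, 2934--2946.
\item Hoeffding, W. (1952), `The large-sample power of tests based on permutations of observations', \emph{Ann.\ Math.\ Statist.} 23, 169--192.
\item Kallus, N. (2018), `Optimal a priori balance in the design of controlled experiments', \emph{J.\ R.\ Stat.\ Soc.\ B} 80, 85--112.
\item Li, Y. and Kang, L. (2019), `Kernel discrepancy-based rerandomization for controlled experiments', arXiv:1901.08984, revised version.
\item Liu, Z., Han, T., Rubin, D. B. and Deng, K. (2023), `Bayesian criterion for re-randomization', arXiv:2303.07904.
\item Lu, X., Liu, T., Liu, H. and Ding, P. (2023), `Design-based theory for cluster rerandomization', \emph{Biometrika} 110, 467--483.
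\item Morgan, K. L. and Rubin, D. B. (2012), `Rerandomization to improve covariate balance in experiments', \emph{Ann.\ Statist.} 40, 1263--1282.
\item Schindl, K. and Branson, Z. (2024), `A unified framework for rerandomization using quadratic forms', arXiv:2403.12815.
\item van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press.
\item Wang, Y. and Li, X. (2022), `Rerandomization with diminishing covariate imbalance and diverging number of covariates', \emph{Ann.\ Statist.} 50, 3439--3465.
\item Zhao, A. and Ding, P. (2024), `No star is good news: a unified look at rerandomization based on $p$-values from covariate balance tests', \emph{J.\ Econometrics} 241, 105724.
\item Zhong, Z. and Rubin, D. B. (2024), `Conditionally affinely invariant rerandomization and its admissible complete class', arXiv:2402.11336.
\end{list}}

\newpage
\section*{Supplementary Material}
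\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Technical Lemmas}
\label{sec:detail}

\paragraph{Properties of $J$.} For Hilbert--Schmidt $R$ with $0\preceq R\preceq I$,
\begin{equation}
\label{eq:dual}
J(R)=\sup_A\ \tfrac12\big[\log\det(I+A)-\tr\{A(I-R)\}\big],
\end{equation}
where $A\succeq0$ ranges over operators of finite rank. The scalar case is calculus. In general, apply the scalar case in an eigenbasis $(e_j)$ of $A$, and then Jensen's inequality to the spectral measure of $R$ at each $e_j$. This bounds the right side by $J(R)$. Taking $A$ diagonal in an eigenbasis of $R$ gives the reverse inequality. By \eqref{eq:dual} and $J(R)\ge\|R\|^2/4$, the set $\cR_h$ is convex, closed and bounded, hence weakly compact.

Fix a prior $\pi$ and write $D=D_\pi$ and $F(t)=\frac12\log\det(I+tK_\pi)$. The function $F$ is concave, $tF'(t)$ is nondecreasing, and $2F'\le1$. Direct calculation and \eqref{eq:dual} give, for $t>0$,
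\begin{equation}
\label{eq:F}
J(R_t)=F(t)-tF'(t),\qquad \tr\{K_\pi(I-R_t)\}=2F'(t),\qquad \beta_\pi(h)\ge\frac{2\{F(t)-h\}}t.
\end{equation}
The function $J(R_t)$ is continuous, nondecreasing and at most $t/2$. It is unbounded if $K_\pi\ne0$. Formula \eqref{eq:beta} follows.

\paragraph{Blocks.} Complete randomization can be generated in two steps. First split the units uniformly at random into $m=n/B$ ordered blocks of size $B$. Then give each block, independently, a uniform draw from the $N$ assignment patterns that have $b_q$ units in arm $q$. Condition on the split, and let $X_i$ and $\omega_i$ be the covariates and pattern of block $i$. These pairs are independent and identically distributed, with a law that does not depend on the split.

Let $\psi=(\sqrt{\pi_j}f_j)_{j\le k}$, so that $\int|\psi|^4\,d(P\times r)\le1$. Let $v_i=v(X_i,\omega_i)$ be $n^{-1/2}$ times the sum of $\psi$ over the units of block $i$. Then $D=|v_1+\cdots+v_m|^2$ and
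\begin{equation}
\label{eq:moments}
\E[v_i\mid X_i]=0,\qquad \E[v_iv_i^\top]=\Sigma/m,\qquad \E|v_i|^4\le B^2/m^2.
\end{equation}
Here $\Sigma=\int\psi\psi^\top d(P\times r)$ has the same nonzero eigenvalues as $K_\pi$. The second identity holds because, given $\omega_i$, the summands are independent with mean zero.

Blocks also justify the last claim of Example \ref{ex:contrast}. Reweight the joint law of the covariates, split and patterns by $g$. By the chain rule, the relative entropies from uniform of the individual patterns, given $\bx$ and the split, have expected sum at most $h$. By Pinsker's inequality, the squared total variation distances between $r$ and the conditional laws of the $W_i$ have expected sum at most $Bh$. The Cauchy--Schwarz inequality now gives the claim.

\begin{lemma}
\label{lem:upper}
For all $t>0$, $\ \log\E e^{-tD/2}\le-F(t)+C(t+t^2)/n$.
\end{lemma}

\begin{proof}
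Let $\chi$ be the characteristic function of $v_1$, let $\theta\sim N(0,tI)$, and put $l=\lfloor m/2\rfloor$. Then
\[
\E e^{-tD/2}=\E\chi(\theta)^m\le\E|\chi(\theta)|^{2l}=\E\exp\Big(-\frac t2\Big|\sum_{i\le l}\xi_id_i\Big|^2\Big),
\]
where the $d_i$ are independent copies of $v_1-v_2$ and the $\xi_i$ are independent random signs.

We first replace the signs by standard normal variables. For vectors $s$ and $d$, put $\delta=t|d|^2$ and $y=ts^\top d$. For a sign $\xi$ and a standard normal $Z$,
\[
\frac{\E e^{-t|s+\xi d|^2/2}}{\E e^{-t|s+Zd|^2/2}}=e^{-\delta/2}(1+\delta)^{1/2}\exp\Big\{\log\cosh y-\frac{y^2}{2(1+\delta)}\Big\}\le1+C\delta^2.
\]
To check the inequality, note that $y^2/2-\log\cosh y\ge c\min(y^2,y^4)$ for an absolute constant $c>0$. If $\delta\le2c$, the expression in braces is at most $\delta y^2/2-c\min(y^2,y^4)\le\delta^2/(16c)$, and the prefactor is at most one. If $\delta>2c$, then $\log\cosh y\le|y|$ bounds the ratio by $\{e(1+\delta)\}^{1/2}$. Replacing the signs one at a time, with $\delta_i=t|d_i|^2$, gives
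\[
\E e^{-tD/2}\le\E\Big[\prod_{i\le l}(1+C\delta_i^2)\ \det\Big(I+t\sum_{i\le l}d_id_i^\top\Big)^{-1/2}\Big].
\]

We next replace each $d_id_i^\top$ by its mean $2\Sigma/m$. For a fixed matrix $A\succeq I$, let $z=td_i^\top A^{-1}d_i\le\delta_i$. Using $(1+z)^{-1/2}\le\min(1,1-z/2+z^2)$, we have
\begin{align*}
\E\big[(1+C\delta_i^2)\det(A+td_id_i^\top)^{-1/2}\big]&\le\det(A)^{-1/2}\exp(-\E z/2+C\E\delta_i^2)\\
&\le\det(A+2t\Sigma/m)^{-1/2}\exp(Ct^2/m^2).
\end{align*}
The last step uses \eqref{eq:moments} and $\det(A+2t\Sigma/m)\le\det(A)e^{\E z}$. After $l$ replacements, $\log\E e^{-tD/2}\le-F(2lt/m)+Ct^2/m$. Finally, $F(2lt/m)\ge F(t)-t/(2m)$.
\end{proof}

The opposite bound must hold conditionally on the covariates, since a design cannot select the sample. For a fixed split, let $\widehat F(t)=-\log\E[e^{-tD/2}\mid X_1,\ldots,X_m]$.

\begin{lemma}
\label{lem:lower}
For $1\le t\le n$, we have $\E\widehat F(t)\le F(t)+Ct^{3/2}n^{-1/2}$ and
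\begin{equation}
\label{eq:L1}
\E|\widehat F(t)-F(t)|\le2+Ct^{3/2}n^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\delta=\sqrt{t/m}$ and $\zeta(X)=m\max_\omega|v(X,\omega)|^2$. By \eqref{eq:moments}, $\E\zeta^2\le NB^2$. Let $\bar v=v\,I(\zeta\le1/\delta)$, so that $t|\bar v|^2\le\delta$ and $\E[\bar v\mid X]=0$. Write $S_i=\bar v_1+\cdots+\bar v_i$.

\emph{Step 1: a sequential design.} Define the smooth convex function $\ell$ and the potentials $\Psi_i$ by
\[
\ell(u)=\E\log\E[e^{-u^\top\bar v}\mid X],\qquad
\Psi_i(s)=\max_u\Big\{u^\top s-\frac{|u|^2}{2t}-(m-i)\ell(u)\Big\}.
\]
Since $\ell\ge0=\ell(0)$, we have $\Psi_0(0)=0$. Also $\Psi_m(s)=t|s|^2/2$. Let $u_i$ be the maximizer in $\Psi_i(S_{i-1})$. Given the earlier blocks and $X_i$, draw $\omega_i$ with density
\[
g_i(X_i,\omega)\ \propto\ \exp\{-u_i^\top\bar v(X_i,\omega)\}
\]
relative to the uniform law. Let $\tE$ denote expectation under this scheme. The covariates keep their original distribution, and $X_i$ is independent of the earlier blocks.

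Blocks with $\zeta>1/\delta$ are assigned uniformly, and their patterns do not affect any $S_i$. Hence $\tE D=\tE|S_m|^2+m\E|v-\bar v|^2\le\tE|S_m|^2+\delta\E\zeta^2$. Jensen's inequality, applied given the covariates, yields
\begin{equation}
\label{eq:gibbs}
\E\widehat F(t)\le\tE\Big[\frac{tD}2+\sum_i\log g_i\Big]\le\tE\Big[\Psi_m(S_m)+\sum_i\log g_i\Big]+Ct\delta.
\end{equation}

\emph{Step 2: the first-order terms cancel.} Define $\Delta_i$ by $\Psi_i(S_i)=\Psi_i(S_{i-1})+u_i^\top\bar v_i+\Delta_i$. Substituting $u_i$ in the definition of $\Psi_{i-1}$ gives $\Psi_i(S_{i-1})\le\Psi_{i-1}(S_{i-1})+\ell(u_i)$. By the definition of $g_i$, the mean of $u_i^\top\bar v_i+\log g_i$ given the earlier blocks is $-\ell(u_i)$. Summing over $i$,
\begin{equation}
\label{eq:telescope}
\tE\Big[\Psi_m(S_m)+\sum_i\log g_i\Big]\le\sum_i\tE\Delta_i.
\end{equation}
The first-order condition $S_{i-1}=u_i/t+(m-i)\nabla\ell(u_i)$ shows that
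\begin{equation}
\label{eq:Delta}
\Delta_i=\max_w\Big[w^\top\bar v_i-\frac{|w|^2}{2t}-(m-i)\big\{\ell(u_i+w)-\ell(u_i)-w^\top\nabla\ell(u_i)\big\}\Big].
\end{equation}
The term in braces is nonnegative. Thus $\Delta_i\le t|\bar v_i|^2/2$, and the maximizer satisfies $|w|\le2t|\bar v_i|$. In particular, \eqref{eq:telescope} gives the preliminary entropy bound
\begin{equation}
\label{eq:crude}
\sum_i\tE\log g_i\le t/2.
\end{equation}

\emph{Step 3: the second-order terms.} Put $\alpha_i(X)=e^{-4\delta}\min_\omega g_i(X,\omega)\le1$. Let $\Sigma_i=m\E[\alpha_i(X)\bar v\bar v^\top]\preceq\Sigma$, where the expectation is over a new block with a uniform pattern and $u_i$ is held fixed.

The maximizer in \eqref{eq:Delta} satisfies $|w^\top\bar v(X,\omega)|\le2\delta$ for all $X$ and $\omega$. So for any $u$ between $u_i$ and $u_i+w$, the density proportional to $e^{-u^\top\bar v(X,\cdot)}$ is at least $\alpha_i(X)$. Since a variance is a minimum of mean squared deviations, the covariance of $\bar v$ under that density dominates $\alpha_i(X)\E[\bar v\bar v^\top\mid X]$. Averaging over $X$ gives $\nabla^2\ell(u)\succeq\Sigma_i/m$. Taylor's theorem and \eqref{eq:Delta} now give
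\[
2\Delta_i\le\bar v_i^\top M_i\bar v_i,\qquad M_i=\{t^{-1}I+(1-i/m)\Sigma_i\}^{-1}\preceq tI.
\]
The matrix $M_i$ depends only on the earlier blocks. Split $g_i$ into $\alpha_i$ and the nonnegative remainder $g_i-\alpha_i$, whose average over patterns is $1-\alpha_i$. This gives
\[
2\tE\Delta_i\le\frac1m\tE\tr(M_i\Sigma_i)+\frac tm\tE\big[\{1-\alpha_i(X_i)\}\zeta(X_i)\big].
\]

For the first term, let $\gamma(s)=\sum_j\kappa_j/(t^{-1}+s\kappa_j)$. The ordered eigenvalues of $\Sigma_i$ are at most those of $\Sigma$, so $\tr(M_i\Sigma_i)\le\gamma(1-i/m)$. Since $\gamma$ is nonincreasing,
\[
\frac1m\sum_{i=1}^m\gamma(1-i/m)\le\int_0^1\gamma(s)\,ds+\frac{\gamma(0)}m\le2F(t)+\frac tm.
\]
For the second term, let $H_i$ be the relative entropy of $g_i(X_i,\cdot)$ from uniform. Pinsker's inequality gives $1-\alpha_i(X_i)\le4\delta+N\sqrt{H_i}$, and \eqref{eq:crude} gives $\sum_i\tE H_i\le t/2$. By the Cauchy--Schwarz inequality, the second terms sum to at most $Ct\delta$. Together with \eqref{eq:gibbs} and \eqref{eq:telescope}, this proves the first assertion.

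\emph{Step 4: both bounds together.} Let $b=Ct^{3/2}n^{-1/2}$. For $1\le t\le n$, Lemma \ref{lem:upper} gives $\E\exp\{F(t)-\widehat F(t)-b\}\le1$. Since $y_+\le e^y$, it follows that $\E\{F(t)-\widehat F(t)\}_+\le b+1$. Combining this with the first assertion proves \eqref{eq:L1}.
\end{proof}

\paragraph{The limiting problem.} Now fix $P$ and $p$. Let $G$ be the centered Gaussian process on $\cH$ with covariance $\langle f,f'\rangle$. For any Hilbert--Schmidt $K$, not necessarily positive semidefinite, take $Z_j=G(e_j)$ in the definition of $T_K$. Then $T_K$ is linear in $K$, and $\E T_K^2=2\|K\|^2$. If $K\ne0$, the distribution of $T_K$ is continuous, and we define $a_K$ and $R_K$ as in Section \ref{sec:class}.

A \emph{limit criterion} is a measurable function $\varphi(G)\in[0,1]$ with mean $p$. It determines a Hilbert--Schmidt operator $R(\varphi)$ through
\[
\langle K,R(\varphi)\rangle=-\E[\varphi T_K]/p\qquad\text{for all }K.
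\]
Taking $K=f\otimes f$ gives $\E[\varphi G(f)^2]/p=\langle f,(I-R(\varphi))f\rangle$. Put $\varphi^K=I(T_K\le a_K)$. Sign symmetry of the $Z_j$ gives $R(\varphi^K)=R_K$.

The next lemma uses standard arguments for degenerate U-statistics and limits of tests (van der Vaart, 1998, Chapters 12 and 15).

\begin{lemma}
\label{lem:limit}
(i) Let $K\neq0$, and let $\widetilde\varphi_n\in\cC_p$ threshold a statistic $\widetilde U_n=U_n(K)+o_p(1)$. Then $\E|\widetilde\varphi_n-I\{U_n(K)\le a_K\}|\to0$.

\noindent(ii) Every subsequence of criteria $\varphi_n\in\cC_p$ has a further subsequence and a limit criterion $\varphi$ along which
\[
V_{\varphi_n}(f)\to\langle f,(I-R(\varphi))f\rangle,\qquad \E[\varphi_n\varphi_n^K]\to\E[\varphi\varphi^K]
\]
for every $f\in\cH$ and every kernel criterion. If $\varphi_n=\varphi_n^K$, then $\varphi=\varphi^K$.

\noindent(iii) Equivalent sequences have the same asymptotic risk.
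\end{lemma}

\begin{proof}
Let $\bW'$ be a second, independent assignment of the same units. The proportion of units with $(W_i,W_i')=(q,q')$ tends to $r_qr_{q'}$ in probability. Condition on both assignments and apply the central limit theorem to the covariates. The two imbalance processes converge, in finite-dimensional distributions, to copies of $G$. These copies are independent because $\sum_qr_qf(x,q)=0$.

Given $\bW$, the terms of $U_n(K)$ indexed by distinct unordered pairs are uncorrelated with mean zero. Hence $\E U_n(K)^2\le2\|K\|^2$. If $K$ has finite rank, the law of large numbers gives $U_n(K)=\sum_j\kappa_j\{G_n(e_j)^2-1\}+o_p(1)$. By approximation, $U_n(K)$ converges to $T_K$ for every $K$, jointly with $G_n$ and jointly for the two assignments.

(i) As in Hoeffding (1952), it follows that $\Pr(\widetilde U_n\le a_K\mid\bx)$ has first moment tending to $p$ and second moment tending to $p^2$. Given $\bx$, two thresholds on the same statistic are pointwise ordered. Therefore
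\[
\E|\widetilde\varphi_n-I(\widetilde U_n\le a_K)|=\E|p-\Pr(\widetilde U_n\le a_K\mid\bx)|\to0.
\]
Since $T_K$ has no atoms, we may replace $\widetilde U_n$ by $U_n(K)$ in the indicator.

(ii) and (iii) Fix an orthonormal basis $(e_j)$. The vectors $(\varphi_n,G_n(e_1),G_n(e_2),\ldots)$ are tight, so a subsequence converges in distribution to some $(Y,G(e_1),G(e_2),\ldots)$. Put $\varphi=\E[Y\mid G]$. By approximation, $G_n(f)$ and $U_n(K)$ converge jointly with these vectors. By (i), so does $\varphi_n^K$, with limit $\varphi^K$. The variables $G_n(f)^2$ converge in distribution and have the same mean as their limit, so they are uniformly integrable. Both assertions follow.
\end{proof}

\begin{lemma}
\label{lem:geometry}
Let $\cS$ be the set of operators $R(\varphi)$, as $\varphi$ ranges over limit criteria.

\noindent(i) The set $\cS$ is convex and weakly compact, and contains a Hilbert--Schmidt ball around $0$.

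\noindent(ii) For $K\ne0$, the almost surely unique maximizer of $\langle K,R(\varphi)\rangle$ is $\varphi^K$.

\noindent(iii) The $j$-th eigenvalue in \eqref{eq:RK} has the sign of $\kappa_j$, and is zero if $\kappa_j=0$.
\end{lemma}

\begin{proof}
(i) The limit criteria form a convex, weakly compact subset of $L^2$, and $\cS$ is its image under a bounded linear map. A cumulant calculation gives $\E T_K^4=12\|K\|^4+48\sum_j\kappa_j^4\le60\|K\|^4$. By H\"older's inequality,
\[
\E|T_K|\ge(\E T_K^2)^{3/2}(\E T_K^4)^{-1/2}\ge\|K\|/3.
\]
Let $c=\min(p,1-p)$. The limit criterion $\varphi=p+c\{I(T_K<0)-\Pr(T_K<0)\}$ has $\langle K,R(\varphi)\rangle=c\,\E|T_K|/(2p)\ge c\|K\|/(6p)$. This holds for every $K$, so the closed convex set $\cS$ contains the ball of radius $c/(6p)$.

(ii) For any limit criterion, $(a_K-T_K)(\varphi^K-\varphi)$ is nonnegative and has mean $p\langle K,R_K-R(\varphi)\rangle$. The mean is zero only if $\varphi=\varphi^K$ almost surely. This is the Neyman--Pearson argument, used in the same way by Chow (1961) and ZR.

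(iii) The eigenvalue equals $-\operatorname{cov}\{Z_j^2,\phi_j(Z_j^2)\}/p$, where $\phi_j(s)=\Pr(T_K\le a_K\mid Z_j^2=s)$. As $s\to\infty$, the function $\phi_j$ decreases to $0$ if $\kappa_j>0$ and increases to $1$ if $\kappa_j<0$. In these cases it is not constant, because its mean is $p$, so the covariance is strictly negative or strictly positive, respectively. If $\kappa_j=0$, then $\phi_j$ is constant.
\end{proof}

\section{Proofs of the Main Results}
\label{sec:proof}

\begin{proof}[Proof of Proposition \ref{prop:bayes}]
(i) Let $t$ be the largest number in $(0,\sqrt{nh}\,]$ with $J(R_t)\le h$. Jensen's inequality gives $-t\E[gD]/2\le\E[g\log g]+\log\E e^{-tD/2}$. By Lemma \ref{lem:upper} and \eqref{eq:F},
\[
\E[gD]\ge\frac{2\{F(t)-h\}}t-\frac{C(1+t)}n=2F'(t)-\frac{2\{h-J(R_t)\}}t-\frac{C(1+t)}n.
\]
Here $2F'(t)\ge\beta_\pi(h)$, because $R_t\in\cR_h$. Either $J(R_t)=h$ or $t=\sqrt{nh}$, so the two subtracted terms are at most $C\sqrt{h/n}$.

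(ii) The stated criterion minimizes $\E[\varphi D]$ over $\cC_p$, so it suffices to find one criterion that satisfies the bound. If $\eps>1/2$, take $\varphi=p$. Assume now that $\eps\le1/2$, which implies $h\ge8$ and $h/\eps\le n$.

Let $t_2$ be the largest $t\le h/\eps$ with $J(R_t)\le(1-\eps)h$. Since $J(R_t)\le t/2$, we have $t_2\ge h$. Put $t_1=(1-\eps)t_2$ and $t_0=(1-\eps)t_1$. All three numbers lie in $[1,n]$. Whichever constraint determines $t_2$, we have $\{h-J(R_{t_2})\}/t_2\le\eps$. Thus \eqref{eq:F} gives $2F'(t_2)\le\beta_\pi(h)+2\eps$. Since $(1-\eps)^2F'(t_0)\le F'(t_2)$ and $2F'\le1$,
\begin{equation}
\label{eq:slope}
2F'(t_0)\le\beta_\pi(h)+4\eps.
\end{equation}
Concavity of $F$ also gives
\begin{equation}
\label{eq:gap}
F(t_1)\le F(t_2)-\eps t_2F'(t_2)=(1-\eps)F(t_2)+\eps J(R_{t_2})\le(1-\eps)F(t_2)+\eps h-\eps^2h.
\end{equation}

Condition on the split and the covariates. Let $a$ be a $p$-quantile of $D$, so that $\{D<a\}$ has conditional probability at most $e^{-h}$. Treat $\{D\ge a\}$ and $\{D<a\}$ separately, using H\"older's inequality on the latter:
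\begin{equation}
\label{eq:split}
e^{-\widehat F(t_1)}\le e^{-(t_1-t_0)a/2-\widehat F(t_0)}+e^{-\eps h-(1-\eps)\widehat F(t_2)}.
\end{equation}
Let $\mathcal{E}$ be the event that $\sum_{j=0}^2|\widehat F(t_j)-F(t_j)|+\log2\le\eps^2h$. On $\mathcal{E}$, inequality \eqref{eq:gap} shows that the last term in \eqref{eq:split} is at most half of the left side. Therefore
\[
(t_1-t_0)a/2\le\widehat F(t_1)-\widehat F(t_0)+\log2\le(t_1-t_0)F'(t_0)+\eps^2h.
\]
Since $t_1-t_0\ge\eps h/2$, \eqref{eq:slope} gives $a\le\beta_\pi(h)+8\eps$ on $\mathcal{E}$. By \eqref{eq:L1}, Markov's inequality and the definition of $\eps$,
\[
\Pr(\mathcal{E}^c)\le C\big\{\eps^{-2}h^{-1}+\eps^{-7/2}(h/n)^{1/2}\big\}\le C\eps.
\]

Given the split and the covariates, let $\varphi'$ accept the fraction $p$ of the vectors $(\omega_1,\ldots,\omega_m)$ with the smallest $D$. The conditional mean of the accepted values is at most $a$. It is also at most $\overline D=\sum_i\E[|v_i|^2\mid X_i]$, the conditional mean of $D$. By \eqref{eq:moments}, $\overline D$ has mean at most $1$ and variance at most $B^2/m$. Hence
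\[
\E[\varphi'D]/p\le\beta_\pi(h)+8\eps+\Pr(\mathcal{E}^c)+Bm^{-1/2}\le\beta_\pi(h)+C\eps.
\]
Finally, average over the split by setting $\varphi=\E[\varphi'\mid\bx,\bW]$. Then $\varphi\in\cC_p$ and $\E[\varphi D]=\E[\varphi'D]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frontier}]
We use the minimax theorem of Fan (1953) in the following form. Suppose a real function $L(y,z)$ is convex and lower semicontinuous in $y$ on a compact convex set, and concave in $z$ on a convex set. Then $\min_y\sup_zL=\sup_z\min_yL$. Priors form a convex set under mixing.

(i) The function $L(R,\pi)=\tr\{K_\pi(I-R)\}-\E[gD_\pi]$ is affine in each argument and weakly continuous on $\cR_h$. Proposition \ref{prop:bayes}(i) gives $\sup_\pi\min_RL\le C\sqrt{h/n}$. Hence one $R\in\cR_h$ satisfies this bound for all priors. Take $\pi$ to be the point mass at $f/\|f\|_4$.

(ii) The set $\cC_p$ is convex and weakly compact in $L^2$. On it define
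\[
L(\varphi,\pi)=\E[\varphi D_\pi+\eta\varphi^2/2]/p-\tr\{K_\pi(I-R)\}.
\]
For $\|f\|_4\le1$, conditioning on $\bW$ gives $\E G_n(f)^4\le4$. So $L$ is convex and weakly lower semicontinuous in $\varphi$, and affine in $\pi$. The criterion \eqref{eq:unified} minimizes $\varphi\{D_\pi-a(\bx)\}+\eta\varphi^2/2$ pointwise over $[0,1]$. It follows that
\begin{equation}
\label{eq:strong}
L(\varphi,\pi)-L(\varphi_{\pi,\eta},\pi)\ge\frac\eta{2p}\E(\varphi-\varphi_{\pi,\eta})^2\qquad\text{for all }\varphi\in\cC_p.
\end{equation}

Let $L^*=\sup_\pi\min_\varphi L$. Proposition \ref{prop:bayes}(ii) and $\E\varphi^2\le p$ give $L^*\le C\eps+\eta/2$. By the minimax theorem, some $\varphi^*\in\cC_p$ has $L(\varphi^*,\pi)\le L^*$ for every $\pi$. In particular,
\[
V_{\varphi^*}(f)\le\langle f,(I-R)f\rangle+C\eps\qquad\text{whenever }\|f\|_4\le1.
\]
Choose priors $\pi^{(l)}$ with $\min_\varphi L(\varphi,\pi^{(l)})\to L^*$. By \eqref{eq:strong}, $\varphi_{\pi^{(l)},\eta}\to\varphi^*$ in $L^2$. Since $\E G_n(f)^4\le4$, the risks converge uniformly over $\|f\|_4\le1$. Take $l$ large enough that they differ by at most $\eps$, and rescale $f$.
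\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:range}]
With two equal arms, $\cH$ consists of the functions $(2w-1)s(x)$ with $s$ centered.

(i) Divide $[0,1]$ into $k=\lceil8n/c\rceil$ equal cells, and let $\Pi$ project onto the $(k-1)$-dimensional space of centered step functions. Take $R=(c/2)\Pi$. Since $-\log(1-\rho)-\rho\le\rho^2$ for $0\le\rho\le1/2$, we have $J(R)\le(k-1)c^2/8\le cn$.

Give $s$ independent random signs on the cells, and let $f=(2w-1)(s-\int s)$. Then $|f|\le2$ and $\langle f,(I-R)f\rangle\le1-c/2$. The centering does not affect $G_n(f)$. For any assignment, the average of $G_n(f)^2$ over the signs is at least the proportion of units that are alone in their cells. This proportion has mean at least $1-n/k\ge1-c/8$. So every design has $V_g(f)\ge1-c/8$ for some choice of signs.

(ii) Take a bounded $f$ with $\|f\|=1$, and let $R=(1-\nu)f\otimes f$, where $\nu<1$ solves $(\nu-1-\log\nu)/2=h$. By Lemmas \ref{lem:limit} and \ref{lem:geometry}(ii), $\liminf_nV_{\varphi_n}(f)$ is at least the variance $\nu^*$ of a standard normal truncated to its central interval of probability $p$. This truncated law has relative entropy $h$ from $N(0,1)$. Among laws with second moment $\nu^*$, that relative entropy is uniquely minimized by $N(0,\nu^*)$. Thus $(\nu^*-1-\log\nu^*)/2<h$, and $\nu^*>\nu$.
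\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
(i) This follows from Lemma \ref{lem:limit}(ii) and Lemma \ref{lem:geometry}(iii).

(ii) We first prove a uniqueness claim: if $K\succeq0$ is nonzero and $\varphi_n$ has asymptotic risk at most $\langle f,(I-R_K)f\rangle$ for all $f$, then $\varphi_n$ is equivalent to $\varphi_n^K$. Any limit criterion $\varphi$ supplied by Lemma \ref{lem:limit} then has $R(\varphi)\succeq R_K$, so $\langle K,R(\varphi)\rangle\ge\langle K,R_K\rangle$. Lemma \ref{lem:geometry}(ii) gives $\varphi=\varphi^K$. Hence $\E[\varphi_n\varphi_n^K]\to p$ along the whole sequence, and
\[
\E|\varphi_n-\varphi_n^K|\le\E[\varphi_n+\varphi_n^K-2\varphi_n\varphi_n^K]\to0.
\]
By this claim and Lemma \ref{lem:limit}(iii), every sequence equivalent to a kernel criterion is admissible.

Now take any sequence $\varphi_n$, and let $\varphi$ be one of its limit criteria. The set $\{R\in\cS:R\succeq R(\varphi)\}$ is weakly compact. Let $R^*$ maximize $\langle K_0,R\rangle$ over it, where $K_0=\sum_j2^{-j}e_j\otimes e_j$ for an orthonormal basis $(e_j)$. The convex set $\{R^*+A:A\succeq0\}$ of Hilbert--Schmidt operators misses the interior of $\cS$. Otherwise, adding a small multiple of $K_0$ would contradict the choice of $R^*$.

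That interior is nonempty by Lemma \ref{lem:geometry}(i). The Hahn--Banach theorem therefore gives a Hilbert--Schmidt $K\ne0$ with
\[
\langle K,R\rangle\le\langle K,R^*+A\rangle\qquad\text{for all }R\in\cS\text{ and }A\succeq0.
\]
Taking $R=R^*$ shows that $K\succeq0$. Taking $A=0$ and applying Lemma \ref{lem:geometry}(ii) shows that $R^*=R_K$. Consequently, for every $f$,
\[
\limsup_nV_{\varphi_n}(f)\ge\langle f,(I-R(\varphi))f\rangle\ge\langle f,(I-R_K)f\rangle.
\]
If the two ends differ for some $f$, then $\varphi_n^K$ dominates $\varphi_n$. Otherwise the uniqueness claim shows that the two sequences are equivalent.

(iii) The set $\cS$ is bounded, closed and convex, with $0$ in its interior. So there is exactly one $c>0$ for which $cA$ lies on its boundary, and there is a supporting functional $K\ne0$ at that point. Lemma \ref{lem:geometry}(ii) gives $R_K=cA$, and Lemma \ref{lem:geometry}(iii) then gives $K\succeq0$. This proves existence. The reduction operator of any admissible sequence maximizes a nonzero linear functional on $\cS$, so it is a boundary point. This determines $c$, and the uniqueness claim determines the sequence.

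(iv) We show that $\tr K<\infty$ implies $\tr R_K<\infty$. This is clear when $K$ has finite rank. Otherwise label the eigenvalues so that $\kappa_1,\kappa_2>0$. The density of $\kappa_1Z_1^2+\kappa_2Z_2^2$ is bounded by some $b<\infty$. For $j\ge3$, the function $\phi_j$ in the proof of Lemma \ref{lem:geometry} is therefore Lipschitz with constant $b\kappa_j$. The $j$-th eigenvalue of $R_K$ is then at most $b\kappa_j\operatorname{var}(Z_j^2)/p$, which is summable. Now apply (iii) to an operator $A$ with eigenvalues $1/j$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
(i) The ReWM statistic equals $U_n(\sum_l\pi_l\Pi_l)$ plus a constant and an $o_p(1)$ term. Admissibility follows from Lemma \ref{lem:limit}(i) and Theorem \ref{thm:class}(ii).

For prescribed ratios $\alpha_l$, not all zero, apply Theorem \ref{thm:class}(iii) to $A=\sum_l\alpha_l\Pi_l$. The resulting $K$ supports $\cS$ at $cA$ and vanishes on the null space of $A$. Both $\cS$ and $A$ are invariant under orthogonal transformations within tiers. Averaging $K$ over this compact group gives a nonzero supporting functional $K'=\sum_l\pi_l\Pi_l$ with $\pi_l\ge0$. By Lemma \ref{lem:geometry}(ii), $R_{K'}=cA$.

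(ii) Put $c(w,w')=I(w=w')/r_w-1$, and write $k(x,x')=k_0(x,x')+s(x)+s(x')$ with $k_0$ centered in each argument. Then $K=k_0c$ is a nonzero positive semidefinite kernel on $\cH$. Since $\sum_jc(w,W_j)=0$, the statistic \eqref{eq:mmd} equals $U_n(K)-2n^{-1}\sum_is(x_i)c(W_i,W_i)$. The last term converges to a constant, as does the diagonal term when it is integrable. Conclude as in (i).

(iii) We may take $P$ uniform on $[0,1]$ and identify $\cH$ with the centered functions $s\in L^2[0,1]$. Write $\bar s(u)=\int_0^us$. By Donsker's theorem, and because the statistic is distribution-free given $\bx$, the limit criterion is $I(\|\mathbb{B}\|_\infty\le a)$. Here $a>0$, and $\mathbb{B}(u)=G(I_{[0,u]}-u)$ is a Brownian bridge.

If the sequence were admissible, this limit would equal some $\varphi^K$. It would then be almost surely unchanged by the reflection $\mathbb{B}\mapsto\mathbb{B}-2G(e)\bar e$, where $e$ is a unit eigenfunction of $K$. By the Cameron--Martin theorem, the support of $(\mathbb{B},G(e))$ contains $(\bar s,\langle s,e\rangle)$ for every $s$. It therefore suffices to find an $s$ with $\|\bar s\|_\infty\ne\|\bar s-2\langle s,e\rangle\bar e\|_\infty$. After rescaling $s$, these two norms lie on opposite sides of $a$, which contradicts the invariance.

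Changing the sign of $e$ if necessary, choose a closed interval on which $\bar e>0$. Place in it three tent functions of height one with disjoint supports. The coefficient vectors $(y_1,y_2,y_3)$ of the combinations $\bar z$ with $\langle z,e\rangle=0$ contain a plane. Some combination in this plane has $\max\bar z\ne-\min\bar z$. Otherwise the plane would lie in the union of the three planes $\{y_i=-y_j\}$ and so equal one of them, but each of these contains a single tent. Normalize so that $\max\bar z=1>-\min\bar z$. For large $L$,
\[
\|L\bar z+\bar e\|_\infty>L>\|L\bar z-\bar e\|_\infty,
\]
so $s=Lz+e$ has the required property.
\end{proof}

\end{document}
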